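\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Chat}{\widehat{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Convergence Proof for\\ Robust On-line Matrix Completion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robust online algorithm of Chouvardas, Abdullah, Claude and Draief for matrix completion on graphs. Their main theorem says that the gradient of the empirical cost vanishes along the iterates. We give a short proof, which rests on one observation: the expected loss plus a multiple of the trace of the inverse Hessian is a supermartingale. The proof needs only bounded i.i.d.\ data. It does not assume bounded iterates, uniform strong convexity or uniqueness of the lasso solution. Separately, we show that the first two of these assumptions almost surely cannot hold together.
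\end{abstract}

\section{INTRODUCTION}
Ratings, sensor readings and traffic measurements often arrive as a stream of vectors in which some entries are absent and a few are grossly wrong. Two kinds of structure help to repair them. The vectors may lie near a subspace of small dimension, and their coordinates may sit on a known graph whose neighboring nodes carry similar values. Chouvardas, Abdullah, Claude and Draief \cite{CACD} designed an online algorithm that uses both. It fits each new vector once, freezes the fitted coefficients, and updates the subspace by least squares.

Because old coefficients are never refitted, the algorithm minimizes only an upper bound on the intended cost, called the \emph{surrogate}. Theorem~1 of \cite{CACD} states that the iterates are nevertheless asymptotically stationary for the intended cost. Our purpose is to give a simple proof of that theorem.

\subsection{RELATED WORK}
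The proof in \cite{CACD} adapts that of Mardani, Mateos and Giannakis \cite{MMG}, which follows the analysis of online dictionary learning in \cite{MBPS}; see also \cite{FXY}. General versions of this argument appear in \cite{Mairal,RSL,Lyu}. The most economical that we know is Mairal's \cite[Proposition~3.3]{Mairal}, which has five main ingredients:
\begin{itemize}
\item[(a)] a Lipschitz gradient for the surrogate error, which \cite{CACD,MMG} obtain from a sensitivity analysis of the lasso;
\item[(b)] an $O(1/t)$ bound on the steps, from uniform strong convexity;
\item[(c)] a uniform convergence rate from empirical process theory;
\item[(d)] the quasi-martingale convergence theorem;
\item[(e)] a lemma that turns weighted summability of a slowly varying sequence into convergence.
\end{itemize}

A second approach treats such algorithms as stochastic approximation \cite{CM,DFHW}. Capp\'e and Moulines \cite{CM} use the expected loss as a Lyapunov function for online EM, and show that online EM is asymptotically a preconditioned gradient method. Their convergence theorem assumes stability of the iterates and a nowhere dense set of critical values.

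We borrow their point of view. For quadratic surrogates the gradient recursion is exact, as is classical in incremental least squares \cite{Ber}. The bias caused by a monotone preconditioner is handled by telescoping, as in analyses of adaptive gradient methods \cite{RKK,CLSH}. Our bound on the squared steps is a trace analogue of the log-determinant bound in \cite{HAK}. The one-step inequality for the minimum of the surrogate, and the final passage from function values to gradients, are as in \cite{Mairal}.

\subsection{OUR CONTRIBUTION}
We show directly, with a single supermartingale, that the expected loss converges along the iterates. The gap between the surrogate and the cost is then controlled by two averages with the same limit. This removes (b), (d) and (e). Completing a square replaces (a), and a union bound replaces (c). The argument exploits the fact that the surrogate is quadratic and unconstrained, so it does not cover the general setting of \cite{Mairal,RSL,Lyu}.

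The proof also uses fewer hypotheses than \cite{CACD}. Section~\ref{sec:assumptions}, which is not needed for the proof, explains why this matters.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\preceq$ for the positive semidefinite order. An $mk\times mk$ matrix acts on $V\in\Real^{m\times k}$ through the stacked column vector $\vect(V)$. Expectation given the first $t$ observations is denoted by $\E_t$.

\section{ROBUST ONLINE MATRIX COMPLETION ON GRAPHS}
Let $L\succeq0$ be the Laplacian of a weighted graph on $m$ nodes. Fix a rank $k$ and parameters $\lambda_1,\lambda_3>0$, $\lambda_2\ge0$. The observation at time $t$ consists of a vector $x_t\in\Real^m$ and a diagonal $0$--$1$ matrix $\Omega_t$ that marks its visible entries. A reconstruction $z\in\Real^m$ with outlier vector $s\in\Real^m$ is charged the convex, nonnegative cost
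\[
\phi_t(z,s)=\tfrac12\|\Omega_t(z+s-x_t)\|^2+\tfrac{\lambda_2}{2}z^TLz+\lambda_3\|s\|_1 .
\]
For $U\in\Real^{m\times k}$ and $r\in\Real^k$, put
\[
g_t(U,r,s)=\phi_t(Ur,s)+\tfrac{\lambda_1}{2}\|r\|^2,\qquad g_t(U)=\min_{r,s}g_t(U,r,s).
\]
The minimum is attained, by coercivity. The cost and its surrogate are
\begin{align*}
C_t(U)&=\frac1t\sum_{\tau=1}^t g_\tau(U)+\frac{\lambda_1}{2t}\|U\|_F^2,\\
\Chat_t(U)&=\frac1t\sum_{\tau=1}^t g_\tau(U,r_\tau,s_\tau)+\frac{\lambda_1}{2t}\|U\|_F^2 .
\end{align*}
Starting from a fixed matrix $U_0$, Algorithm~2 of \cite{CACD} computes\footnote{The vectorized update printed in \cite{CACD} drops a factor $\lambda_2$ that is present in the normal equation it solves; we follow the normal equation. The weight of $\|s\|_1$ is normalized as in Section~4 of \cite{CACD}. A random $U_0$ independent of the data is covered by conditioning.}
\begin{equation}\label{eq:alg}
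(r_t,s_t)=\arg\min_{r,s}g_t(U_{t-1},r,s),\qquad U_t=\arg\min_U\Chat_t(U)
\end{equation}
for $t=1,2,\dots$. The function $t\Chat_t$ is quadratic, with positive definite Hessian
\[
H_t=\lambda_1I+\sum_{\tau=1}^tA_\tau,\qquad A_\tau=r_\tau r_\tau^T\otimes(\Omega_\tau+\lambda_2L).
\]

\section{CONVERGENCE}
We work under two assumptions, both on the data:
\begin{itemize}
\item \textbf{D1:} The pairs $(\Omega_t,x_t)$ are independent and identically distributed.
\item \textbf{D2:} There is a constant $B>0$ with $\|x_t\|\le B$ for all $t$.
\end{itemize}
These are assumption A1 of \cite{CACD} and the data half of its assumption A2. That paper further assumes that the $U_t$ stay in a compact set (the rest of A2), that $H_t/t\succeq\epsilon I$ for some $\epsilon>0$ (A3), and that the lasso defining $s_t$ has only one solution (A4). The following statement therefore contains its Theorem~1.

\begin{thm}\label{thm:main}
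Under D1 and D2, each $C_t$ is differentiable, and the iterates \eqref{eq:alg} satisfy $\nabla C_t(U_t)\to0$ almost surely.
\end{thm}

Besides the Borel--Cantelli lemma, we use two textbook facts \cite{Wil}. First, a nonnegative supermartingale converges almost surely. Second, martingale differences with $|\xi_\tau|\le K$ obey the Azuma--Hoeffding inequality
\begin{equation}\label{eq:azuma}
\Pr\Big(\Big|\frac1t\sum_{\tau=1}^t\xi_\tau\Big|\ge\epsilon\Big)\le2e^{-\epsilon^2t/(2K^2)}.
\end{equation}

We begin with bounds on a single loss, valid on the whole space. From now on,
\[
\mu=1+\lambda_2\|L\|,\qquad K=B^2\max\{1,\mu/\lambda_1\}.
\]

\begin{lem}\label{lem:loss}
Fix $t$ and $U$, and let $(r,s)$ minimize $g_t(U,\cdot,\cdot)$. Let $G$ and $A$ be the gradient at $U$ and the Hessian of the quadratic $g_t(\cdot,r,s)$. Then, for all $V$:
\begin{itemize}
\item[(i)] $0\le g_t(U)\le K$, \ $0\preceq A\preceq KI$, \ and \ $\langle G,V\rangle^2\le K\langle V,AV\rangle$;
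\item[(ii)] $|g_t(U+V)-g_t(U)-\langle G,V\rangle|\le\frac K2\|V\|_F^2$.
\end{itemize}
In particular, $g_t$ is differentiable, $\nabla g_t(U)=G$, and $\|G\|_F\le K$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Put $M=\Omega_t+\lambda_2L$, $e=\Omega_t(Ur+s-x_t)$ and $y=e+\lambda_2LUr$. Then $0\preceq M\preceq\mu I$, and
\[
G=yr^T,\qquad \langle V,AV\rangle=(Vr)^TM(Vr).
\]

(i) We have $0\le g_t(U)\le g_t(U,0,0)\le B^2/2$. Hence $\lambda_1\|r\|^2\le B^2$, which gives $0\preceq A\preceq KI$. For all $w\in\Real^m$ and $\alpha\in\Real$,
\[
0\le\phi_t(Ur+\alpha w,s)\le\tfrac12B^2+\alpha\langle y,w\rangle+\tfrac12\alpha^2w^TMw .
\]
The discriminant in $\alpha$ is thus nonpositive, that is, $\langle y,w\rangle^2\le B^2w^TMw$. Taking $w=Vr$ finishes (i). Taking $w=y$ gives $\|y\|^2\le\mu B^2\le\lambda_1K$.

(ii) The upper bound follows from (i) and
\[
g_t(U+V)\le g_t(U+V,r,s)=g_t(U)+\langle G,V\rangle+\tfrac12\langle V,AV\rangle .
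\]
For the lower bound, optimality of $r$ gives
\begin{equation}\label{eq:opt}
U^Ty=-\lambda_1r .
\end{equation}
Optimality of $s$ says that $-e$ is a subgradient of $\lambda_3\|\cdot\|_1$ at $s$. The smooth part of $\phi_t$ has gradient $(y,e)$ at $(Ur,s)$, so $(y,0)$ is a subgradient of $\phi_t$ there. Hence, for all $d\in\Real^k$ and $s'\in\Real^m$,
\begin{align*}
g_t(U+V,r+d,s')-g_t(U)
&\ge\langle y,Vr+Vd+Ud\rangle+\lambda_1\langle r,d\rangle+\tfrac{\lambda_1}{2}\|d\|^2\\
&=\langle G,V\rangle+\langle V^Ty,d\rangle+\tfrac{\lambda_1}{2}\|d\|^2\\
&\ge\langle G,V\rangle-\tfrac1{2\lambda_1}\|V^Ty\|^2
\ \ge\ \langle G,V\rangle-\tfrac K2\|V\|_F^2 .
\end{align*}
Minimizing over $d$ and $s'$ proves (ii). Finally, $V=G$ in (i) gives $\|G\|_F\le K$.
\end{proof}

With $V=0$, the second line of the last display shows that the minimizing $r$ is unique. It determines $s$ by soft thresholding of $\Omega_t(x_t-Ur)$. So \eqref{eq:alg} is well defined, and A4 always holds.

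Let $f(U)=\E\,g_1(U)$ be the expected loss. Taking expectations in Lemma~\ref{lem:loss} shows that $f$ also satisfies (ii), with gradient $\nabla f=\E\,\nabla g_1$, and that $0\le f\le K$ and $\|\nabla f\|_F\le K$. The next lemma is the main step.

\begin{lem}\label{lem:conv}
Almost surely, $f(U_t)$ converges to a limit $f_\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
Write $G_t=\nabla g_t(U_{t-1})$ and $F_t=\nabla f(U_{t-1})$, so that $\E_{t-1}G_t=F_t$ by D1. Let $t\ge2$. We have
\begin{equation}\label{eq:rec}
t\Chat_t=(t-1)\Chat_{t-1}+g_t(\cdot,r_t,s_t),
\end{equation}
and $U_{t-1}$ minimizes $\Chat_{t-1}$. So the quadratic $t\Chat_t$ has gradient $G_t$ at $U_{t-1}$, and its minimizer is
\[
U_t=U_{t-1}-H_t^{-1}G_t .
\]
Put $D_t=H_{t-1}^{-1}-H_t^{-1}$. From $H_t=H_{t-1}+A_t$ and Lemma~\ref{lem:loss}(i),
\[
H_tD_tH_t=A_t+A_tH_{t-1}^{-1}A_t\succeq A_t\succeq K^{-1}\vect(G_t)\vect(G_t)^T .
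\]
Multiply by $H_t^{-1}$ on both sides. This shows that $D_t\succeq0$ and, on taking traces, that $\|H_t^{-1}G_t\|_F^2\le K\tr D_t$. Also $\langle F_t,D_tG_t\rangle\le K^2\|D_t\|\le K^2\tr D_t$. Now (ii) for $f$ gives
\begin{align*}
f(U_t)&\le f(U_{t-1})-\langle F_t,H_{t-1}^{-1}G_t\rangle+\langle F_t,D_tG_t\rangle+\tfrac K2\|H_t^{-1}G_t\|_F^2\\
&\le f(U_{t-1})-\langle F_t,H_{t-1}^{-1}G_t\rangle+2K^2\tr D_t .
\end{align*}
Both $F_t$ and $H_{t-1}$ are known at time $t-1$. Therefore the bounded, nonnegative process $Z_t=f(U_t)+2K^2\tr H_t^{-1}$ satisfies
\begin{equation}\label{eq:super}
\E_{t-1}Z_t\le Z_{t-1}-\langle F_t,H_{t-1}^{-1}F_t\rangle\le Z_{t-1},
\end{equation}
and converges almost surely. The sequence $\tr H_t^{-1}$ is positive and nonincreasing, so $f(U_t)$ converges as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that the gap $\delta_t=\Chat_t(U_t)-C_t(U_t)\ge0$ tends to zero. Apply $\Chat_t(U_t)\le\Chat_t(U_{t-1})$ and \eqref{eq:rec} repeatedly to get
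\begin{equation}\label{eq:sum}
t\Chat_t(U_t)\le\frac{\lambda_1}{2}\|U_0\|_F^2+\sum_{\tau=1}^tg_\tau(U_{\tau-1}).
\end{equation}
Consequently
\[
\delta_t\le\frac{\lambda_1}{2t}\|U_0\|_F^2+\frac1t\sum_{\tau=1}^tg_\tau(U_{\tau-1})-\frac1t\sum_{\tau=1}^tg_\tau(U_t),
\]
and it suffices to check that both averages tend to $f_\infty$ almost surely.

For the first, apply \eqref{eq:azuma} and Borel--Cantelli to the martingale differences $g_\tau(U_{\tau-1})-f(U_{\tau-1})$. The average then differs by $o(1)$ from $\frac1t\sum_{\tau\le t}f(U_{\tau-1})$, which tends to $f_\infty$ by Lemma~\ref{lem:conv}.

For the second, \eqref{eq:sum} places $U_t$ in the deterministic ball $\|U\|_F^2\le\|U_0\|_F^2+2Kt/\lambda_1$. Fix $\epsilon>0$ and take an $\epsilon$-net of this ball with $O(t^{mk/2})$ points. At each net point $W$, apply \eqref{eq:azuma} to $g_\tau(W)-f(W)$. The union bound over the net is summable in $t$, and $g_\tau$ and $f$ are $K$-Lipschitz. So almost surely, for all large $t$,
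\[
\Big|\frac1t\sum_{\tau=1}^tg_\tau(U_t)-f(U_t)\Big|\le(1+2K)\epsilon .
\]
Letting $\epsilon\to0$ along a sequence shows that this average also tends to $f_\infty$. Thus $\delta_t\to0$ almost surely.

It remains to pass to gradients. The function $\Chat_t-C_t$ is the average of the nonnegative functions $g_\tau(\cdot,r_\tau,s_\tau)-g_\tau(\cdot)$, and its gradient at $U_t$ is $-\nabla C_t(U_t)$. By $A_\tau\preceq KI$ and Lemma~\ref{lem:loss}(ii), for every $V$,
\[
0\le(\Chat_t-C_t)(U_t+V)\le\delta_t-\langle\nabla C_t(U_t),V\rangle+K\|V\|_F^2 .
\]
The choice $V=\nabla C_t(U_t)/(2K)$ gives $\|\nabla C_t(U_t)\|_F^2\le4K\delta_t\to0$.
\end{proof}

\section{THE OMITTED ASSUMPTIONS}\label{sec:assumptions}
Replacing $(U,r)$ by $(cU,r/c)$ with $c>1$ keeps the reconstruction and shrinks the penalty on $r$, while the penalty on $U$ in $C_t$ fades like $1/t$. This puts bounded iterates in conflict with uniform strong convexity.

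\begin{prop}\label{prop:conflict}
Under D1 and D2, almost surely, if $\sup_t\|U_t\|_F<\infty$ then $\liminf_t\|H_t\|/t=0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:conflict}]
Take expectations in \eqref{eq:super} and sum over $t$, using $H_{t-1}\preceq(\lambda_1+Kt)I$. This gives $\sum_t\E\|F_t\|_F^2/t<\infty$. By Kronecker's lemma and the Cauchy--Schwarz inequality, $\frac1t\sum_{\tau\le t}\E\|F_\tau\|_F\to0$.

By \eqref{eq:opt}, $\lambda_1\|r_\tau\|^2=-\langle G_\tau,U_{\tau-1}\rangle$, so $\lambda_1\E_{\tau-1}\|r_\tau\|^2\le\|F_\tau\|_F\|U_{\tau-1}\|_F$. Let $S_R$ be the event that $\|U_t\|_F\le R$ for all $t\ge0$. Then
\[
\lambda_1\E\big[\mathbf 1_{S_R}\|r_\tau\|^2\big]
\le\lambda_1\E\big[\mathbf 1_{\{\|U_{\tau-1}\|_F\le R\}}\|r_\tau\|^2\big]
\le R\,\E\|F_\tau\|_F .
\]
Since $\|H_t\|\le\lambda_1+\mu\sum_{\tau\le t}\|r_\tau\|^2$, we obtain $\E[\mathbf 1_{S_R}\|H_t\|/t]\to0$. Fatou's lemma, applied for $R=1,2,\dots$, completes the proof.
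\end{proof}

Thus, for bounded i.i.d.\ data, the runs of \eqref{eq:alg} that satisfy both A2 and A3 of \cite{CACD} have probability zero. The proof of Theorem~\ref{thm:main} makes no use of this conflict. It shows that the conclusion stated in \cite{CACD} is true on almost every run.

\end{document}
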